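# A SHORT PROOF OF THE UTILITY GUARANTEE FOR PERSONALIZED FEDERATED LATENT DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PF-LDM generates a sample by drawing a noisy latent from a shared model and denoising it with a client's own model. Its main theorem bounds the Kullback–Leibler (KL) error of this composition when the data follow a Gaussian mixture. The existing proof converts errors in the learned means into a KL bound by integrating score errors along the diffusion and studying exponential tilts of the reverse transition. We replace that analysis with one elementary lemma about two finite Gaussian mixtures. The argument takes no derivatives and uses no concentration inequality. Starting from the same published guarantee for learning the means, it proves the full theorem and improves both error terms by a factor $B^2$, where $B$ bounds the norms of the means.

## 1 INTRODUCTION

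Patel et al. (2026) proposed dividing a diffusion model between a server, which sees only noisy data, and clients, which carry out the last part of the denoising. Anonymous (2026), called *the source paper* below, develops this scheme in latent space under the name PF-LDM. Its main result (Theorem 4.2, formally Theorem G.5) says that the KL error for a Gaussian mixture interpolates between a pooled rate $1/N$ and a local rate $1/n_m$. The two rates carry weights $A$ and $1-A$, where $A$ is the fraction of signal variance kept in each private release.

The accuracy of the learned means is imported from Shah et al. (2023). The work in the source paper lies in passing from those means to the composed density with the correct weights. It obtains the weight $1-A$ by differentiating KL along the Ornstein–Uhlenbeck flow and bounding the score error at each time. It obtains the weight $A$ from a separate stability analysis of the reverse transition. This raises a question: *can both weights be read off directly from the mixtures at the handoff level?*

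**Our contributions.** We show that they can.

- **The local weight.** After rescaling, the true and learned reverse transitions are Gaussian mixtures whose centers are multiplied by $\sqrt{1-A}$. Errors in mixture weights matter little when the centers are close together (Lemma C.5). This gives the factor $1-A$.
- **The global weight.** This factor needs no analysis. The pool contains the client's data, so $1/N\le A/N+(1-A)/n_m$.
- **A stronger bound.** The source paper's factors $B^8$ and $B^{10}$ become $B^6$ and $B^8$, and the composition costs no logarithmic factor (Theorem C.6).

## 2 PRELIMINARIES

Write $[K]=\{1,\dots,K\}$, and let $\varphi_c$ be the density of $\mathcal N(c,I_d)$.

**Problem Setup.** Client $m\in[M]$ holds $n_m$ latents, and $N=\sum_m n_m$. All latents are drawn independently from

$$q=\frac1K\sum_{j=1}^K\varphi_{\mu_j}.$$

For a noise schedule $\{\beta_t\}$ and handoff time $t_0$, put

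$$A=\prod_{t\le t_0}(1-\beta_t)\in(0,1),\qquad a=\sqrt A,\qquad b=1-A,\qquad \sigma^2=b/A.$$

**Divergences.** Let $\chi^2(P\|Q)=\int(P-Q)^2/Q$. We use the following textbook facts (Polyanskiy & Wu, 2025).

- **(F1)** The chain rule: $\mathrm{KL}(P_{UV}\|Q_{UV})=\mathrm{KL}(P_U\|Q_U)+\mathbb E_{P_U}\mathrm{KL}(P_{V|U}\|Q_{V|U})$. In particular, taking marginals cannot increase KL.
- **(F2)** Both KL and $\chi^2$ are jointly convex, and $\frac12\|P-Q\|_1^2\le \mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$. The first inequality is Pinsker's.
- **(F3)** If $s=\|c-c'\|_2^2$, then $\mathrm{KL}(\varphi_c\|\varphi_{c'})=s/2$ and $\chi^2(\varphi_c\|\varphi_{c'})=e^s-1$. The latter is at most $2s$ when $s\le1$.

Appendix A discusses earlier work and credits the ideas we borrow.

## 3 METHODOLOGY

We analyze PF-LDM in the form used in Appendix G of the source paper.

**Private Releases.** Each latent $z$ is released once, as

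$$a\,\mathrm{CLIP}(z,C_z)+\sqrt b\,G,\qquad G\sim\mathcal N(0,I_d),$$

where CLIP is projection onto the ball of radius $C_z$. Without clipping, this is the forward channel $Y=aX+\sqrt b\,G$, which maps $q$ to $r=K^{-1}\sum_j\varphi_{a\mu_j}$.

**Denoiser Training.** At noise scale $u$, the score model is $s_\theta=\nabla\log\big(K^{-1}\sum_j\varphi_{e^{-u}\theta_j}\big)$. Its means $\theta_j$ are fitted by gradient descent on the empirical version of the DDPM objective

$$\mathbb E\,\Big\|s_\theta\big(e^{-u}Z+\sqrt{1-e^{-2u}}\,G\big)+\frac{G}{\sqrt{1-e^{-2u}}}\Big\|_2^2, \tag{1}$$

where $Z$ is a training point. Client $m$ trains on its clean latents, and the server trains on all $N$ releases. They obtain, respectively,

$$f=\frac1K\sum_j\varphi_{\hat\mu_j},\qquad g=\frac1K\sum_j\varphi_{\hat\nu_j}.$$

Their errors are $e_l=\max_j\|\hat\mu_j-\mu_j\|_2$ and $e_g=\max_j\|\hat\nu_j-a\mu_j\|_2$.

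**Collaborative Generation.** Let $R(\cdot\mid y)$ and $\widehat R(\cdot\mid y)$ be the laws of $X$ given $Y=y$ in the forward channel when $X\sim q$ and $X\sim f$, respectively. The client draws $Y\sim g$ and then samples from $\widehat R(\cdot\mid Y)$. The output density is

$$\hat p_{\rm PF}(x)=\int g(y)\,\widehat R(x\mid y)\,dy .$$

## 4 MAIN RESULTS

### 4.1 Privacy Guarantees

The source paper's privacy theorem is an instance of the Gaussian mechanism. For completeness, Appendix B gives the standard direct proof, for which we claim no novelty.

**Theorem 4.1 (Privacy).** *For every $\delta\in(0,1)$, each release, and hence the server model, is $(\epsilon,\delta)$-locally differentially private with*

$$\epsilon=\frac{2C_z^2}{\sigma^2}+C_z\sqrt{\frac{8\log(1/\delta)}{\sigma^2}}.$$

### 4.2 Utility Guarantees

**Theorem 4.2 (Informal, see Theorem C.6).** *Suppose the means are well separated and have norm at most $B$, training starts near them, and no latent is clipped. Then, for each fixed client $m$, with high probability,*

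$$\mathrm{KL}(q\|\hat p_{\rm PF})\le \mathcal O\left[K^4d^5\left(\frac{B^6}{N(1+\sigma^2)}+\frac{B^8\sigma^2}{n_m(1+\sigma^2)}\right)\right].$$

As in the source paper, $B\ge1$, so this implies its bound with $B^8$ and $B^{10}$. The proof goes through a deterministic inequality, valid for any fitted means:

$$\mathrm{KL}(q\|\hat p_{\rm PF})\le \tfrac12e_g^2+40B^2(1-A)\,e_l^2 . \tag{2}$$

## 5 DISCUSSION

The two proofs compare as follows.

| Task | Source paper | This paper |
|---|---|---|
| Error in posterior weights | Softmax Lipschitz bound and a Gaussian maximal inequality | Chain rule |
| Factor $1-A$ | Fokker–Planck equation, integration by parts, and a time integral of score errors | Triangle inequality for a $\chi^2$ norm, then Pinsker's inequality |
| Factor $A$ | Hoeffding's lemma, exponential tilting, the entropy variational inequality, and a coupling | $n_m\le N$ |
| Learning the means | Shah et al. (2023) | Shah et al. (2023) |

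Inequality (2) involves neither $K$, $d$, nor the separation, so any better estimate of the means immediately improves the final rate. The source paper's tilting argument also gives an intermediate inequality with a factor $A$ on the global error for arbitrary fitted means. That inequality is not part of its theorem, and we neither need nor reprove it. Like the original theorem, ours concerns exact sampling from the learned models and does not cover discretization error or active clipping.

## A RELATED WORKS

**Personalized Federated Diffusion.** The closest work is the source paper, whose proof is the only earlier one of this theorem that we know. We keep two of its elementary ingredients and derive both again below: the chain-rule split at the handoff (from its Step 3) and the formula for the reverse transition (its equation 57). Patel et al. (2026) give Gaussian mixture utility bounds for conditional generation. Ozkara et al. (2026) and Wu & Huang (2026) study a different design, with a shared backbone and client embeddings.

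**Divergences Between Gaussian Mixtures.** Lemma C.5(a) is the classical bound obtained by matching components (Do, 2003; Hershey & Olsen, 2007), with the posterior term of the chain rule retained. When the two mixtures have the same centers, Lemma C.5(b) is a strong data-processing inequality. That case is known, because the KL contraction coefficient of a channel is comparable to its squared Hellinger diameter (Polyanskiy & Wu, 2015; Ordentlich & Polyanskiy, 2020). We need the centers to move as well, and we prove that version directly.

Passing through $\chi^2$ is a common device for mixtures with bounded centers (e.g., Wu & Yang, 2020). Jia et al. (2023) and Lee & Ma (2026) compare different divergences between such mixtures. The time integral in the source paper is a form of the mismatched estimation identity of Verdú (2010). Our proof does not invoke any of these results.

## B PROOF OF THEOREM 4.1

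We use the usual tail bound on the privacy loss (Dwork & Roth, 2014; Balle & Wang, 2018).

*Proof.* After division by $a$, the releases of two clipped latents $z,z'$ have laws $P=\mathcal N(z,\sigma^2I_d)$ and $P'=\mathcal N(z',\sigma^2I_d)$. Put $s=\|z-z'\|_2/\sigma\le2C_z/\sigma$. Under $P$, the log-likelihood ratio $\log(P/P')$ has law $\mathcal N(s^2/2,s^2)$. With probability at least $1-\delta$, it is therefore at most $s^2/2+s\sqrt{2\log(1/\delta)}\le\epsilon$. Hence $P(O)\le e^\epsilon P'(O)+\delta$ for every measurable $O$, which is the required guarantee. This inequality is preserved by averaging over encoder randomness and by post-processing. □

## C PROOF OF THEOREM 4.2

**Assumptions.** These are Assumptions G.1–G.3 of the source paper. Write $\kappa=\sqrt{\log\min(K,d)}$.

**Assumption C.1 (Separation).** For a sufficiently large constant $C_{\rm sep}$, we have $a\|\mu_i-\mu_j\|_2\ge C_{\rm sep}\kappa$ whenever $i\ne j$.

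**Assumption C.2 (Warm start).** For a sufficiently small constant $c_{\rm init}$, the $j$th local and global means are initialized within $c_{\rm init}\kappa$ of $\mu_j$ and $a\mu_j$, respectively.

**Assumption C.3 (Bounded means).** We have $\max_j\|\mu_j\|_2\le B$, where $B\ge1$.

The source paper imposes $B\ge1$ in Step 4 of its proof. For $K,d\ge2$ this already follows from Assumption C.1.

**Learning the means.** The following published result is our only input beyond (F1)–(F3). It concerns training a single model and is used only in Step 3, to substitute values for $e_l$ and $e_g$.

**Lemma C.4 (Shah et al., 2023, Theorems 16 and E.1).** *Consider $n$ independent samples from $K^{-1}\sum_j\varphi_{\theta_j^\star}$, whose means have norm at most $B$ and pairwise distances at least $C_{\rm sep}\kappa$. For a suitable constant $c_0$, let*

$$\varepsilon_n=c_0\sqrt{K^4d^5B^6/n},$$

*and suppose $\varepsilon_n>1/\mathrm{poly}(d)$. Start within $c_{\rm init}\kappa$ of each mean, and run gradient descent on (1) at noise scale $u=\Theta(\varepsilon_n)$ for $\Omega(\log(\varepsilon_n^{-1}\log d))$ iterations. With high probability, the output satisfies $\|\hat\theta_j-\theta_j^\star\|_2\le\varepsilon_n$ for every $j$.*

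This is the same quantitative form that the source paper imports. (Theorem E.1 of Shah et al. prints a minimum over components. Their Theorem 16, which it formalizes, states the guarantee for each component.) Let $\zeta$ bound the failure probability of each of the two training runs.

**Comparing two mixtures.** The next lemma does all the work of the composition.

**Lemma C.5.** *Let $P=\sum_jw_j\varphi_{c_j}$ and $Q=\sum_jv_j\varphi_{c'_j}$, where $w,v$ are positive probability vectors on $[K]$. Set*

$$\eta=\max_j\|c_j-c'_j\|_2,\qquad \rho=\max_{j,k}\|c_j-c'_k\|_2 .$$

*Let $w^z_j=w_j\varphi_{c_j}(z)/P(z)$ and $v^z_j=v_j\varphi_{c'_j}(z)/Q(z)$ be the posterior weights at $z$. Then*

$$\text{(a)}\qquad \mathrm{KL}(P\|Q)+\mathbb E_{Z\sim P}\,\mathrm{KL}(w^Z\|v^Z)\le \tfrac12\eta^2+\mathrm{KL}(w\|v),$$

$$\text{(b)}\qquad \mathrm{KL}(P\|Q)\le4\eta^2+8\rho^2\,\mathrm{KL}(w\|v).$$

*Proof.* (a) Apply the chain rule in both orders to the joint densities $w_j\varphi_{c_j}(z)$ and $v_j\varphi_{c'_j}(z)$. Conditioning on $z$ gives the left side. Conditioning on $j$ gives $\mathrm{KL}(w\|v)+\frac12\sum_jw_j\|c_j-c'_j\|_2^2$, which is at most the right side.

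(b) If $\rho>1$, this follows from (a). Otherwise $\eta\le\rho\le1$. Define the norm $\|h\|_Q=(\int h^2/Q)^{1/2}$, so that $\|S-Q\|_Q^2=\chi^2(S\|Q)$ for any density $S$. Let $P'=\sum_jv_j\varphi_{c_j}$. Convexity of $\chi^2$ and (F3) give

$$\|P'-Q\|_Q^2\le\sum_kv_k\,\chi^2(\varphi_{c_k}\|\varphi_{c'_k})\le2\eta^2,\qquad
\|\varphi_{c_j}-Q\|_Q^2\le\sum_kv_k\,\chi^2(\varphi_{c_j}\|\varphi_{c'_k})\le2\rho^2 .$$

Since $\sum_j(w_j-v_j)=0$,

$$P-Q=(P'-Q)+\sum_j(w_j-v_j)(\varphi_{c_j}-Q).$$

The triangle inequality and (F2) now yield

$$\mathrm{KL}(P\|Q)\le\|P-Q\|_Q^2\le2\big(\eta+\rho\|w-v\|_1\big)^2\le4\eta^2+8\rho^2\,\mathrm{KL}(w\|v).\qquad\square$$

**Theorem C.6 (KL error of the composed model).**

*(i) Under Assumption C.3 alone, inequality (2) holds for all $\hat\mu_j,\hat\nu_j\in\mathbb R^d$.*

*(ii) Suppose Assumptions C.1–C.3 hold. Fix a client $m$, and train the local and global models under the conditions of Lemma C.4, with $n=n_m$ and $n=N$. Outside an event of probability at most $2\zeta$, if all latents have norm at most $C_z$, then*

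$$\mathrm{KL}(q\|\hat p_{\rm PF})\le c_0^2K^4d^5\left(\frac{B^6A}{2N}+\frac{41B^8(1-A)}{n_m}\right). \tag{3}$$

*Proof.* **Step 1: Split at the handoff.** The joint densities $r(y)R(x\mid y)$ and $g(y)\widehat R(x\mid y)$ have $x$-marginals $q$ and $\hat p_{\rm PF}$. Write $D(y)=\mathrm{KL}\big(R(\cdot\mid y)\,\|\,\widehat R(\cdot\mid y)\big)$. By (F1), followed by Lemma C.5(a) for the equally weighted mixtures $r$ and $g$,

$$\mathrm{KL}(q\|\hat p_{\rm PF})\le \mathrm{KL}(r\|g)+\mathbb E_{Y\sim r}D(Y)\le\tfrac12e_g^2+\mathbb E_{Y\sim r}D(Y). \tag{4}$$

**Step 2: Compare the reverse transitions.** The forward channel maps $f$ to $f_A=K^{-1}\sum_j\varphi_{a\hat\mu_j}$. Let $w^y$ and $v^y$ be the posterior weights of $r$ and $f_A$ at $y$. Lemma C.5(a) for this pair gives

$$\mathbb E_{Y\sim r}\,\mathrm{KL}(w^Y\|v^Y)\le\tfrac12Ae_l^2 . \tag{5}$$

If $X\sim\mathcal N(\mu,I_d)$, then $Y\sim\mathcal N(a\mu,I_d)$ and $\mathrm{Cov}(X,Y)=aI_d$. Thus $X$ given $Y=y$ has law $\mathcal N(ay+b\mu,\,bI_d)$. The bijection $x\mapsto(x-ay)/\sqrt b$, which preserves KL, therefore carries $R(\cdot\mid y)$ and $\widehat R(\cdot\mid y)$ to

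$$\sum_jw_j^y\,\varphi_{\sqrt b\,\mu_j}\qquad\text{and}\qquad\sum_jv_j^y\,\varphi_{\sqrt b\,\hat\mu_j}.$$

For these mixtures, $\eta^2=be_l^2$ and $\rho^2\le b(2B+e_l)^2$.

If $e_l\le B$, then $\rho^2\le9bB^2$, and Lemma C.5(b) with (5) gives

$$\mathbb E_{Y\sim r}D(Y)\le4be_l^2+72bB^2\cdot\tfrac12Ae_l^2\le40B^2be_l^2 .$$

If $e_l>B$, convexity of KL over all pairs $(j,k)$, weighted by $w_j^yv_k^y$, already gives $D(y)\le\rho^2/2\le\frac92be_l^2$. In either case (4) yields (2), which proves (i).

**Step 3: Substitute the learning rates.** Consider the server run on unclipped releases, with the same randomness as the actual run. These releases are $N$ independent samples from $r$, so Lemma C.4 applies to this run, as it does to the client's. By a union bound, outside an event of probability at most $2\zeta$, the two errors are at most $\varepsilon_N$ and $\varepsilon_{n_m}$. When all latents have norm at most $C_z$, the unclipped run is the actual run, so $e_g\le\varepsilon_N$ and $e_l\le\varepsilon_{n_m}$.

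Finally, $n_m\le N$ and $A+b=1$ give $\varepsilon_N^2\le A\varepsilon_N^2+b\,\varepsilon_{n_m}^2$. Hence (2) implies

$$\mathrm{KL}(q\|\hat p_{\rm PF})\le\tfrac12A\,\varepsilon_N^2+41B^2b\,\varepsilon_{n_m}^2,$$

which is (3). □

Substituting $A=1/(1+\sigma^2)$ gives Theorem 4.2. Since $B\ge1$, inequality (3) also implies Theorems 4.2 and G.5 of the source paper.
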